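# Sharp Rates in Relative Entropy for Gaussian-Smoothed Empirical Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the empirical measure of $n$ samples from a $K$-subgaussian law $P$ on $\mathbb R^d$, and convolve both with $N(0,\sigma^2I)$. The expected KL divergence between the two smoothed laws is the bias of the standard estimator of information flow in noisy neural networks. For $K\ge\sigma$, its order was only known to lie between $1/n$ and $(\log n)^{d+1}/n$. We show that the worst-case rate is $(\log n)^{d/2}/n$ for $K>\sigma$ and $(\log n)^{(d-1)/2}/n$ for $K=\sigma$. Our bounds are uniform through the transition, and no other density estimator does better. We also determine, to second order in the exponent, how the required sample size grows with the dimension, and we obtain the same expansion for the minimax sample complexity of entropy estimation on the cube. Two tools hold in much greater generality. The first gives the expected divergence within a factor of two for every channel and input. The second shows that plug-in estimation is nearly optimal for every functional that is uniformly continuous in total variation.

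## 1 Introduction

Adding Gaussian noise to the points of a sample is a common operation in machine learning. The resulting law is a kernel density estimate. It also describes an early-stopped diffusion model that has memorized its training set [17], and its entropy is what one computes to measure information flow through a noisy network [5].

Goldfeld, Greenewald, Niles-Weed and Polyanskiy [6] studied how fast this law approaches its population counterpart. For $K$-subgaussian data and noise level $\sigma$, they proved that the expected KL divergence is $O(1/n)$ when $K<\sigma/2$. Block, Jia, Polyanskiy and Rakhlin [2] extended this to $K<\sigma$, showed that it can fail for every $K>\sigma$, and proved the general upper bound $O((\log n)^{d+1}/n)$. The true rate for $K\ge\sigma$ remained open. A second gap concerns the dimension: the upper and lower bounds of [6] for entropy estimation are both exponential in $d$, with different bases. This paper answers the following question.

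*How many samples does the smoothed empirical measure need to reach a given accuracy in relative entropy, and can any other method use fewer?*

In fixed dimension there are three regimes.

**Theorem 1** (Informal version of Theorems 4 and 5). *For fixed $d,K,\sigma$, the worst-case expected KL divergence has order*
$$
\frac1n\ \ \text{if }K<\sigma,\qquad \frac{(\log n)^{(d-1)/2}}{n}\ \ \text{if }K=\sigma,\qquad \frac{(\log n)^{d/2}}{n}\ \ \text{if }K>\sigma .
$$
*No estimator of the smoothed density has a better rate, even in squared Hellinger distance.*

In high dimension the answer depends on the capacity $C$ of a scalar Gaussian channel and the variance $V$ of its information density.

**Theorem 2** (Informal version of Theorems 7 and 9). *For subgaussian inputs, and for inputs on $[-1,1]^d$, the sample size needed for expected KL divergence $\eta\ge e^{-o(d)}$ satisfies*
$$
\log n=dC+(1+o(1))\sqrt{Vd\log(d/\eta^2)} .
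$$
*On the cube, this is also the minimax sample complexity of estimating the smoothed entropy to accuracy $\eta$.*

Section 2 fixes notation and Section 3 states the convergence rates. Section 4 applies them to entropy estimation. Section 5 explains the main arguments, and Section 6 discusses related work. Complete proofs are in the appendices.

## 2 Problem Setup and Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical measure $P_n$. Write $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$, and $\varphi=\varphi_1$. Logarithms are natural. We use $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

**Definition 1.** The class $\mathcal G_{d,K}$ of *$K$-subgaussian* laws consists of the laws on $\mathbb R^d$ with $\mathbb E e^{\langle\lambda,X-\mathbb EX\rangle}\le e^{K^2|\lambda|^2/2}$ for all $\lambda$. The class $\mathcal B_d$ consists of all laws on $[-1,1]^d$.

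Some results hold for any channel, that is, any Markov kernel $x\mapsto T_x$. Let $X\sim P$ and $Y\sim T_X$, and write $PT$ for the law of $Y$. We assume that the law of $(X,Y)$ has a density $w$ with respect to $P\otimes PT$.

**Definition 2.** The *expected divergence* and its *one-sample proxy* are
$$
D_n(P)=\mathbb E\,\mathrm{KL}(P_nT\,\|\,PT),\qquad U_n(P)=\mathbb E\log\Big(1+\frac{w(X,Y)-1}{n}\Big).
$$

By convexity, $D_n$ is nonincreasing in $n$. Let $I(P)$ denote the mutual information of $X$ and $Y$. When it is finite, the identity $I(P_n)=\frac1n\sum_i\mathrm{KL}(T_{X_i}\|PT)-\mathrm{KL}(P_nT\|PT)$ gives
$$
I(P)-\mathbb E\,I(P_n)=D_n(P).\tag{1}
$$

Unless we say otherwise, the channel is $T_x=N(x,\sigma^2I)$. Then $PT$ has density $p=P*\varphi_\sigma$, and $w(x,y)=\varphi_\sigma(y-x)/p(y)$. Also $I(P)=h(p)-h(\varphi_\sigma)$, where $h$ is differential entropy.

For $n\ge2$, and with $1/0=\infty$, define
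$$
\kappa=\frac K\sigma,\qquad r_n=\min\Big\{\sqrt{2\log n},\ \frac1{(1-\kappa)_+}\Big\},\qquad \psi_n=\frac{r_n^{\,d-1}\big(1+(\kappa-1)_+r_n\big)}{n}.
$$
In the fixed-dimension results we assume $\kappa\in[1/A,A]$ for an arbitrary $A\ge1$. The symbols $\lesssim$ and $\gtrsim$ then hide constants that depend only on $d$ and $A$.

## 3 Main Results

### 3.1 Upper Bounds

We first replace $D_n$, which involves $n$ samples, by an expectation over one input-output pair.

**Theorem 3.** *For every channel, input $P$ and $n\ge1$,*
$$
\tfrac12U_n(P)\le D_n(P)\le U_n(P).
$$

The right-hand inequality is the classical soft covering bound [8, 10]. The left-hand inequality shows that this bound never loses more than a factor of two. Both constants are optimal: $D_1=U_1$, while $D_n/U_n\to1/2$ for bounded nonconstant $w$, by Taylor expansion.

The quantity $\mathbb E\,I(P_n)$ is the InfoNCE objective with batch size $n$ and the optimal critic [14, 15]. By (1), Theorem 3 therefore also determines how far InfoNCE falls short of the mutual information.

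For the Gaussian channel we obtain the following rate.

**Theorem 4.** *For all $n\ge2$ and $P\in\mathcal G_{d,K}$, we have $D_n(P)\lesssim\psi_n$.*

Fixing $\kappa$ gives the three rates of Theorem 1. The transition between them takes place in the window $|\kappa-1|\asymp(\log n)^{-1/2}$. Below this window, the constant in the parametric rate grows like $(1-\kappa)^{-(d-1)}$. At $K=\sigma$, the worst-case rate is parametric only in dimension one.

### 3.2 Lower Bounds

Theorem 4 is tight throughout its range, and changing the estimator does not help.

**Theorem 5.** *For all $n\ge2$ and every density estimator $\hat p$ based on $X_1,\dots,X_n$,*
$$
\sup_{P\in\mathcal G_{d,K}}\mathbb E\,H^2(\hat p,\,P*\varphi_\sigma)\gtrsim\psi_n .
$$
*In particular, $\sup_{P\in\mathcal G_{d,K}}D_n(P)\asymp\psi_n$.*

The hard instances in Theorem 5 depend on $n$. Above the threshold, a single instance suffices.

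**Proposition 6.** *If $K>\sigma$, some $P\in\mathcal G_{d,K}$ satisfies $\limsup_n nD_n(P)/(\log n)^{d/2}>0$.*

### 3.3 Dependence on the Dimension

Now fix $K$ and $\sigma$, and let $d\to\infty$. To each class we attach a scalar input law $P_*$. Let $C$ and $V$ be the mean and variance of $\log w(X,Y)$ for the scalar channel with this input.

- For $\mathcal G_{d,K}$, take $P_*=N(0,K^2)$. Then $C=\frac12\log(1+\kappa^2)$ and $V=\kappa^2/(1+\kappa^2)$.
- For $\mathcal B_d$, take $P_*$ to be the unique maximizer of $I$ over laws on $[-1,1]$ [18]. Then $C$ is the amplitude-constrained capacity.

Let $\eta=\eta_d\in(0,1]$ satisfy $\log(1/\eta)=o(d)$, and put
$$
t_d=\sqrt{Vd\log(d/\eta^2)} .
$$

**Theorem 7.** *Fix $\varepsilon\in(0,1)$ and either class. As $d\to\infty$:*

1. *If $\log n\ge dC+(1+\varepsilon)t_d$, then $D_n(P)/\eta\to0$ uniformly over the class.*
2. *If $\log n\le dC+(1-\varepsilon)t_d$, then $D_n(P_*^{\otimes d})/\eta\to\infty$.*

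In particular, the threshold $K=\sigma$ plays no role at these accuracies.

## 4 Application: Optimal Entropy Estimation in Noisy Networks

In the model of [5, 6], a layer with bounded activations outputs $X\in[-1,1]^d$, and Gaussian noise is added. The task is to estimate $h(P*\varphi_\sigma)$, or equivalently $I(P)$, from samples of $X$. Let $n^*(d,\eta)$ be the least sample size at which some estimator has expected absolute error at most $\eta$ on all of $\mathcal B_d$.

Theorem 7 describes the bias of the plug-in estimator $I(P_n)$. Other estimators might remove this bias, as they partly do for discrete entropy [11, 19, 21]. The next result limits such gains for arbitrary functionals.

**Theorem 8.** *Let $F$ be a measurable real functional on the laws on a standard Borel space. Let $\omega$ be a nondecreasing function with $|F(P)-F(P')|\le\omega(\mathrm{TV}(P,P'))$. Suppose that an estimator $\hat F$ using $n$ samples satisfies $\mathbb P(|\hat F-F(P)|>\eta)\le\beta$ for every $P$. Then, for every $P$ and $N\ge1$,*
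$$
\mathbb P\big(|F(P_N)-F(P)|>2\eta+2\omega(\theta)\big)\le2\beta+\tfrac1{10},\qquad \theta=c\Big(\frac{n\log(en)}{N}+\frac1{\sqrt N}\Big),
$$
*where $c$ is a universal constant.*

No symmetry or additive structure of $F$ is assumed. The logarithm is necessary. At constant accuracy, the distance to uniformity on $k$ symbols can be estimated from $O(k/\log k)$ samples [19], whereas the plug-in estimator needs order $k$.

Combining Theorems 7 and 8 gives the minimax sample complexity.

**Theorem 9.** *Let $\eta$, $C$ and $t_d$ be as in Section 3.3 for the class $\mathcal B_d$. Then*
$$
\log n^*(d,\eta)=dC+(1+o(1))\,t_d ,
$$
*and the plug-in estimator attains this expansion.*

## 5 Proof Techniques

**Proof Sketch of Theorem 4.** Theorem 3 reduces the problem to bounding the volume of the outputs $y$, within radius $O(\sqrt{\log n})$, at which the posterior of $X$ has appreciable mass near $y$. The volume of the whole ball already gives $(\log n)^{d/2}$. For the critical case we follow the convex function $\Lambda=\log(p/\varphi)$ along a ray, with $\sigma=1$. At an output of the above kind, subgaussianity forces $\Lambda(y)=O(|y|)$. Beyond such an output, the nearby posterior mass forces $\Lambda$ to grow with slope about $|y|$. Each ray therefore meets these outputs in a set of bounded length, which saves one dimension. ∎

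**Proof Sketch of Theorem 8.** We construct two random laws, one close in total variation to $P$ and the other close to $P_N$. Samples from $P_N$ contain repetitions that would reveal which law is in use. We hide these by adding to each law a small amount of mass on further random atoms. Markov's inequality for polynomials shows that total mass $O(n\log n/N)$ suffices. An estimator that is accurate on both laws then forces $F(P_N)$ to be close to $F(P)$. ∎

## 6 Discussion and Related Work

Our results give the worst-case order of $D_n$ in fixed dimension and its threshold in high dimension. They do not cover errors exponentially small in $d$, or upper bounds for the divergence in the reverse direction.

**Smoothed Empirical Measures.** The closest works are [2, 6]. Both relate the parametric rate to finiteness of the $\chi^2$ mutual information, and both construct slowly converging examples from light atoms far from the origin. Our lower bounds use the same device, with atoms filling a shell of the largest admissible thickness. Shen, Hsieh and He [17] bound the reverse divergence for compactly supported inputs.

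**Soft Covering.** Approximating a channel output with finitely many inputs is the resolvability problem of Han and Verdú [7]. Exact KL exponents are known for discrete memoryless channels [1], as are second-order asymptotics in total variation [20]. The proof of Theorem 7 uses standard tools from this area, including a reference output that is a mixture over types [9]. Chatterjee and Diaconis [3] identify an analogous threshold for importance sampling.

**Estimating Information.** The lower bound of [6] embeds discrete entropy estimation through a channel code. Combined with resolvability, this approach accounts for the leading term $dC$. Our second term lies above capacity, where reliable codes do not exist, and we use Theorem 8 in their place. McAllester and Stratos [12] compare a law with a subsample of size about $n^2$. Theorem 8 reaches size about $n\log n$ by adapting the Poisson moment matching method developed for symmetric properties [11, 16, 19, 21].

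## A Technical Lemmata

**Lemma 1.** *There is $a_0=a_0(d,A)\in(0,1/4]$ with the following property. Let $\Gamma\subset\mathbb R^d\setminus\{0\}$ be symmetric and $1$-separated. Give its points symmetric masses $P(x)\le a_0e^{-|x|^2/(2\kappa^2)}$. These masses sum to at most $1/4$, and placing the remaining mass at $0$ gives a $\kappa$-subgaussian law.*

*Proof.* By a packing argument, $\sup_z\sum_{x\in\Gamma}e^{-|x-z|^2/(2\kappa^2)}\le G$ for some $G=G(d,A)\ge1$. Take $a_0=1/(4G)$. Completing the square gives
$$
\sum_{x\in\Gamma}P(x)e^{\langle\lambda,x\rangle}\le\tfrac14e^{u^2/2},\qquad u=\kappa|\lambda| .
$$
The case $\lambda=0$ bounds the total mass. By symmetry, $\mathbb Ee^{\langle\lambda,X\rangle}=1+f(\lambda)$, where $f(\lambda)=\sum_xP(x)(\cosh\langle\lambda,x\rangle-1)\le\frac14e^{u^2/2}$.

If $u\ge1$, then $1+f(\lambda)\le(e^{-1/2}+\frac14)e^{u^2/2}\le e^{u^2/2}$. If $0<u<1$, the power series of $\cosh$ gives $f(\lambda)\le u^2f(\lambda/u)\le u^2e^{1/2}/4\le u^2/2$. ∎

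**Lemma 2.** *Suppose that $I(P)\le\bar C$ for every law $P$ on the input space. If $\mathrm{TV}(P,P')\le\theta\le1$, then*
$$
|I(P)-I(P')|\le\theta\big(\bar C+\log(e/\theta)\big).
$$
*Consequently, $\operatorname{Var}I(P_n)\le(\bar C+\log(en))^2/n$.*

*Proof.* Write $P=(1-\theta)R+\theta S$ and $P'=(1-\theta)R+\theta S'$ for some laws $R,S,S'$. Let $B$ indicate the mixture component from which $X$ is drawn. Then $I(X;Y)=I(B;Y)+I(X;Y\mid B)$, and $0\le I(B;Y)\le\theta\log(e/\theta)$. Hence both $I(P)$ and $I(P')$ exceed $(1-\theta)I(R)$ by an amount in $[0,\theta\bar C+\theta\log(e/\theta)]$.

Replacing one sample moves $P_n$ by at most $1/n$ in total variation. The variance bound follows from the Efron–Stein inequality. ∎

## B Proof of Theorem 3

For $PT$-almost every $y$, the variables $W_i=w(X_i,y)$ are i.i.d., nonnegative and have mean one. Put $Z=\frac1n\sum_iW_i$ and $u=(W_1-1)/n$. The quantities $D_n$ and $U_n$ are the integrals over $y\sim PT$ of $\mathbb E[Z\log Z]$ and $\mathbb E[W_1\log(1+u)]$. It suffices to compare these for each $y$.

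**Upper Bound.** We have $\mathbb E[Z\mid X_1]=1+u$. Symmetry and Jensen's inequality give
$$
\mathbb E[Z\log Z]=\mathbb E[W_1\log Z]\le\mathbb E[W_1\log(1+u)].
$$

**Lower Bound.** View $Z$ as a probability density with respect to $P^{\otimes n}$. Its marginals are identical, and the first has density $1+u$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so
$$
\mathbb E[Z\log Z]\ge n\,\mathbb E[(1+u)\log(1+u)].
$$
For $v\ge-1/n$, let
$$
g(v)=2n\big[(1+v)\log(1+v)-v\big]-(1+nv)\log(1+v)+v .
$$
Then $g(0)=g'(0)=0$ and $g''(v)=(1+nv)/(1+v)^2\ge0$, so $g\ge0$. Since $\mathbb Eu=0$ and $1+nu=W_1$, the inequality $\mathbb Eg(u)\ge0$ reads
$$
\mathbb E[W_1\log(1+u)]\le2n\,\mathbb E[(1+u)\log(1+u)].
$$
This proves the lower bound. ∎

## C Proof of Theorem 4

By scaling and translation, assume $\sigma=1$, $K=\kappa$ and $\mathbb EX=0$.

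### C.1 Reduction to a Volume Bound

Let $\nu_y$ be the law of $X$ given $Y=y$, and set
$$
m(y)=\int e^{-|y-x|^2/2}\,\nu_y(dx)\in(0,1].
$$
We have $\mathbb E[w\mid Y=y]\le m(y)/p(y)$. Theorem 3 and Jensen's inequality give
$$
D_n(P)\le\int p(y)\log\Big(1+\frac{m(y)}{np(y)}\Big)dy .
$$
For every $\lambda$, we have $-|y-x|^2/2\le|\lambda|^2/2-\langle\lambda,y-x\rangle$. Taking $\lambda=y/(1+\kappa^2)$ shows that $p(y)\le e^{-|y|^2/(2(1+\kappa^2))}$.

Let $R=2\sqrt{(1+A^2)\log n}$. On $\{|y|>R\}$ we use $\log(1+z)\le\sqrt z$, so this region contributes at most
$$
n^{-1/2}\int_{|y|>R}e^{-|y|^2/(4(1+A^2))}dy\lesssim n^{-1/2}e^{-R^2/(8(1+A^2))}=\frac1n .
$$
On the ball we use $\log(1+z)\le z$. Thus
$$
nD_n(P)\lesssim1+\int_{|y|\le R}m(y)\,dy.\tag{2}
$$

### C.2 Analysis along Rays

**Lemma 3.** *Let $k\ge A\sqrt d$, $k'=k+(\kappa-1)_+R$, and*
$$
E_k=\{y:\ |y|\le R,\ m(y)>2e^{-k^2/2}\}.
$$
*Every ray from the origin meets $E_k$ in a set of length at most $7k'$. If $\kappa<1$, every $y\in E_k$ also satisfies $|y|\le3k/(1-\kappa)$.*

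*Proof.* Let $\Lambda(y)=\log\mathbb Ee^{\langle y,X\rangle-|X|^2/2}$, so that
$$
\nu_y(dx)=e^{\langle y,x\rangle-|x|^2/2-\Lambda(y)}P(dx).
$$
Jensen's inequality gives $\Lambda\ge-\mathbb E|X|^2/2\ge-d\kappa^2/2\ge-k^2/2$ everywhere.

Fix a unit vector $v$ and a point $y=tv\in E_k$ with $t\ge k$. Inputs farther than $k$ from $y$ contribute at most $e^{-k^2/2}$ to $m(y)$. Hence the half-space $\mathcal H=\{x:\langle v,x\rangle\ge t-k\}$ satisfies $\nu_y(\mathcal H)\ge e^{-k^2/2}$.

On the other hand, $\langle y,x\rangle-|x|^2/2\le t^2/2$ for all $x$, and $P(\mathcal H)\le e^{-(t-k)^2/(2\kappa^2)}$. Therefore
$$
\Lambda(tv)\le\tfrac12\big(t^2+k^2-(t-k)^2/\kappa^2\big).\tag{3}
$$
Together with $\Lambda\ge-k^2/2$, this yields $t-k\le\kappa\sqrt{t^2+2k^2}\le\kappa(t+2k)$. For $\kappa<1$ we obtain $t\le3k/(1-\kappa)$, a bound that is trivial when $t<k$.

Next, $\kappa^{-2}\ge1-2(\kappa-1)_+$ and $t\le R$, so (3) implies
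$$
\Lambda(tv)\le tk+(\kappa-1)_+(t-k)^2\le tk'.\tag{4}
$$
For $s\ge0$, the lower bound on $\nu_y(\mathcal H)$ also gives
$$
\Lambda((t+s)v)=\Lambda(tv)+\log\int e^{s\langle v,x\rangle}\nu_y(dx)\ge s(t-k)-k^2.\tag{5}
$$
Suppose that $tv$ and $(t+s)v$ both lie in $E_k$, with $t\ge4k'$. Applying (4) at $t+s$ and comparing with (5), we find $s(t-2k')\le tk'+k'^2$. Hence $s\le5k'/2$. The part of the ray in $E_k$ beyond radius $4k'$ thus has diameter at most $5k'/2$, which proves the length bound. ∎

### C.3 Concluding the Proof

Polar coordinates and Lemma 3 give
$$
\operatorname{vol}(E_k)\lesssim k'\min\Big\{R,\frac{3k}{(1-\kappa)_+}\Big\}^{d-1}\lesssim k^d\,n\psi_n .
$$
Put $k_i=A\sqrt d+i$. On the ball of radius $R$,
$$
m\le\mathbf 1_{E_{k_0}}+\sum_{i\ge0}2e^{-k_i^2/2}\,\mathbf 1_{E_{k_{i+1}}}.
$$
Integrating gives $\int_{|y|\le R}m\lesssim n\psi_n$. Since $n\psi_n\ge1$, the theorem follows from (2). ∎

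## D Proofs of Lower Bounds

We again take $\sigma=1$, and write $e_1$ for the first coordinate vector.

### D.1 Proof of Theorem 5

Write $r=r_n$. We use a large constant $L\ge7$, chosen first, and then a large constant $r_0\ge L$.

**Bounded Radius.** If $r<r_0$, then $\psi_n\lesssim1/n$. Consider the two laws on $\{0,\kappa e_1\}$ that give $\kappa e_1$ mass $\frac12$ and $\frac12+\frac1{4\sqrt n}$. Both are $\kappa$-subgaussian by Hoeffding's lemma. Their $\chi^2$ divergence is $1/(4n)$, so their $n$-fold products are within total variation $1/2$. Their smoothed versions satisfy $H\ge\mathrm{TV}\gtrsim n^{-1/2}$. Le Cam's two-point method [13] gives the claim. From now on, assume $r\ge r_0$.

**Construction.** Since $(1-\kappa)_+r\le1$, the region
$$
\{y:\ r+1\le|y|\le\kappa r+3,\ \ \langle y,e_1\rangle\ge|y|/2\}
$$
has radial thickness at least $1+(\kappa-1)_+r$. Its volume is therefore $\gtrsim n\psi_n$. Let $y_1,\dots,y_J$ be a maximal $L$-separated subset, so that $n\psi_n\lesssim J\lesssim r^d$. The $2J$ points $\pm y_i$ are also $L$-separated.

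Set $x_i=y_i-3y_i/|y_i|$. The points $\pm x_i$ are nonzero and $1$-separated, and $|x_i|\le\kappa r$. Let
$$
q=\tfrac12a_0e^{-r^2/2},\qquad\delta^2=\frac{a_0q}{2n}.
$$
Because $e^{-r^2/2}\ge1/n$, we have $\delta\le q$. For $z\in\{0,1\}^J$, let $P_z$ give mass $q+z_i\delta$ to each of $\pm x_i$ and the remaining mass to $0$. By Lemma 1, $P_z\in\mathcal G_{d,\kappa}$.

If $z$ and $z'$ differ in one coordinate, then
$$
\chi^2(P_z\|P_{z'})\le\frac{2\delta^2}{q}+\frac{16\delta^2}{3}\le\frac{4\delta^2}{q}\le\frac1{2n}.
$$
Pinsker's inequality gives $\mathrm{TV}(P_z^{\otimes n},P_{z'}^{\otimes n})\le1/2$.

**Separation.** The smoothed densities are
$$
p_z=\varphi+\sum_j(q+z_j\delta)g_j,\qquad g_j=\varphi(\cdot-x_j)+\varphi(\cdot+x_j)-2\varphi .
$$
The unit balls $B_i$ centred at $y_i$ are disjoint and lie in $\{|y|\ge r\}$. On them, $p_z\lesssim e^{-r^2/2}+q\lesssim q$.

Let $M_{ij}=\int_{B_i}g_j$. Write $M=c_0\mathrm{Id}+E$, where $c_0=\int_{B_i}\varphi(\cdot-x_i)>0$ depends only on $d$. For $y\in B_i$, we have $|y\mp x_j|\ge|y_i\mp y_j|-4$. Every absolute row or column sum of $E$ is thus at most a dimensional constant times
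$$
\sup_\Gamma\sum_{v\in\Gamma,\ |v|\ge L}e^{-(|v|-4)^2/2}+Je^{-r^2/2},
$$
where $\Gamma$ ranges over $1$-separated sets. For $L$ and then $r_0$ large enough, these sums are at most $c_0/2$. Then $\|E\|_{\mathrm{op}}\le c_0/2$, and $|Mv|\ge c_0|v|/2$ for all $v$. Data processing for the Hellinger distance gives, for all $z,z'$,
$$
H^2(p_z,p_{z'})\gtrsim\frac1q\sum_i\Big(\int_{B_i}(p_z-p_{z'})\Big)^2=\frac{\delta^2}{q}|M(z-z')|^2\gtrsim\frac{|z-z'|^2}{n}.
$$

**Testing.** We finish with Assouad's argument [13]. Let $\hat z$ minimize $H(\hat p,p_{\hat z})$. Then
$$
H^2(\hat p,p_z)\ge\tfrac14H^2(p_{\hat z},p_z)\gtrsim|\hat z-z|^2/n .
$$
For uniformly random $z$, each coordinate of $\hat z$ is wrong with probability at least $1/4$, by the total variation bound above. The average risk is therefore $\gtrsim J/n\gtrsim\psi_n$. ∎

### D.2 Proof of Proposition 6

Constants in this proof may depend on $\kappa$. Let $\kappa_1=(1+\kappa)/2>1$. Choose increasing integers $n_j$ such that $s_j=\sqrt{2\log n_j}$ satisfies $\kappa s_{j-1}<\kappa_1s_j$ and $s_{j-1}/s_j\to0$. Put
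$$
\Gamma_j=\{x\in\mathbb Z^d:\kappa_1s_j\le|x|\le\kappa s_j\}.
$$
For a small $a\le a_0$, let $P$ give mass $a/n_j$ to each point of $\Gamma_j$ and the remaining mass to $0$. By Lemma 1, $P\in\mathcal G_{d,\kappa}$.

For $x\in\Gamma_j$, consider the open ball $B_x$ of radius $1/2$ around $x$. On this ball, the sets $\Gamma_i$ with $i\ge j$ contribute $O(a/n_j)$ to $p$. All other atoms are at distance at least $(\kappa_1-o(1))s_j$, and so contribute $o(1/n_j)$. Hence, for small $a$ and large $j$, we have $p\le\varphi(e_1/2)/(4n_j)$ on $B_x$.

With probability at least $1-e^{-a}$, the point $x$ occurs among $n_j$ samples. In that event $P_{n_j}*\varphi\ge\varphi(e_1/2)/n_j$ on $B_x$. Summing over these disjoint balls,
$$
D_{n_j}(P)\ge\mathbb E\,H^2(P_{n_j}*\varphi,p)\gtrsim\frac{|\Gamma_j|}{n_j}\gtrsim\frac{(\log n_j)^{d/2}}{n_j}.\qquad∎
$$

## E Proof of Theorem 7

Let $\ell=\log(d/\eta^2)$ and $s=\sqrt{\ell/(Vd)}$. Then $\ell\to\infty$, $s\to0$, and
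$$
st_d=s^2Vd=\ell,\qquad\sqrt d\,e^{-\ell/2}=\eta .
$$

### E.1 A Uniform Moment Bound

**Lemma 4.** *For every $P$ in either class, there is a probability density $q$ such that $W_q=\varphi_\sigma(Y-X)/q(Y)$ satisfies*
$$
\log\mathbb EW_q^s\le sdC+\ell/2+o(\ell),
$$
*uniformly in $P$.*

*Proof for $\mathcal G_{d,K}$.* Assume $\sigma=1$ and $\mathbb EX=0$, and let $q$ be the density of $N(0,(1+\kappa^2)I)$. A Gaussian integral gives $\mathbb E[W_q^s\mid X=x]=\alpha e^{\gamma|x|^2}$, where $\alpha,\gamma>0$ do not depend on $P$. For an independent standard Gaussian vector $G$,
$$
\mathbb Ee^{\gamma|X|^2}=\mathbb Ee^{\sqrt{2\gamma}\langle G,X\rangle}\le\mathbb Ee^{\gamma\kappa^2|G|^2}.
$$
Thus $\mathbb EW_q^s$ is largest for $P=P_*^{\otimes d}$. In that case $\log W_q=\log w$ is a sum of $d$ i.i.d. terms with mean $C$, variance $V$ and finite exponential moments near zero. Its cumulant generating function is $sdC+s^2dV/2+O(s^3d)$, as required.

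*Proof for $\mathcal B_d$.* For a law $S$ on $[-1,1]$, a point $x\in[-1,1]$ and $\xi\sim N(0,1)$, define
$$
j_S(x,\xi)=\log\frac{\varphi_\sigma(\sigma\xi)}{(S*\varphi_\sigma)(x+\sigma\xi)}=-\log\int e^{\xi(x'-x)/\sigma-(x'-x)^2/(2\sigma^2)}S(dx').
$$
Let $\mu_S(x)$ and $v_S(x)$ be its mean and variance. We have $|j_S|\le2|\xi|/\sigma+2/\sigma^2$. By dominated convergence, $\mu_S(x)$ and $v_S(x)$ are jointly continuous in $(S,x)$, with the weak topology on $S$. The same bound gives, uniformly in $(S,x)$,
$$
\log\mathbb Ee^{sj_S(x,\xi)}=s\mu_S(x)+s^2v_S(x)/2+O(s^3).\tag{6}
$$

The functions $I(S)=\int\mu_S\,dS$ and $\mathcal V(S)=\int v_S\,dS$ are continuous on a compact set. The optimality condition for capacity states that $\mu_{P_*}=C$ holds $P_*$-almost everywhere [18], so $\mathcal V(P_*)=V$. Moreover $V>0$, because $P_*$ is not a point mass and $j_{P_*}$ is therefore strictly concave in $\xi$. As $s\to0$, maximizers of $I+s\mathcal V/2$ converge to the unique maximizer $P_*$ of $I$. Hence
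$$
\max_S\big[I(S)+s\mathcal V(S)/2\big]\le C+sV/2+o(s).\tag{7}
$$

For $x\in[-1,1]^d$, let $S_x$ be the empirical law of its coordinates. Let $\tilde S_x$ be the same law after rounding to the grid of spacing $1/\lceil d^{1/3}\rceil$. The number $J$ of possible laws $\tilde S_x$ satisfies $\log J=O(d^{1/3}\log d)$. Let $q$ be the uniform mixture of the corresponding $J$ densities $(\tilde S_x*\varphi_\sigma)^{\otimes d}$. Given $X=x$ and $Y=x+\sigma\xi$,
$$
\log W_q\le\log J+\sum_{i=1}^dj_{\tilde S_x}(x_i,\xi_i).
$$
By joint convexity of KL, the sum has mean
$$
d\,I(S_x)+d\,\mathrm{KL}(S_x*\varphi_\sigma\|\tilde S_x*\varphi_\sigma)\le d\,I(S_x)+O(d^{1/3}).
$$
By uniform continuity, its variance is $d(\mathcal V(S_x)+o(1))$, uniformly in $x$. Now apply (6) and (7), and note that $sd^{1/3}\log d=o(\ell)$. This bounds $\log\mathbb E[W_q^s\mid X=x]$ as claimed for every $x$. ∎

### E.2 Concluding the Proof

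**Part 1.** Let $\rho=s/(1+s)$, and write $w=W_q\cdot q(Y)/p(Y)$. The second factor has expectation one. Theorem 3, the inequality $\log(1+z)\le z^\rho/\rho$ and Hölder's inequality give
$$
D_n(P)\le\frac1\rho\,\mathbb E(w/n)^\rho\le\frac1\rho\big(n^{-s}\,\mathbb EW_q^s\big)^{1/(1+s)}.
$$
If $\log n\ge dC+(1+\varepsilon)t_d$, Lemma 4 bounds the right side by
$$
\frac2s\,e^{-(1/2+\varepsilon-o(1))\ell}=2\sqrt{V/\ell}\;\eta\,e^{-(\varepsilon-o(1))\ell}=o(\eta).
$$

**Part 2.** By monotonicity, it suffices to take $n=\lfloor e^{dC+(1-\varepsilon)t_d}\rfloor$. Under $P_*^{\otimes d}$, the variable $\log w$ is a sum of i.i.d. terms with finite exponential moments near zero. The moderate deviations theorem [4, Theorem 3.7.1] states that
$$
\log\mathbb P(\log w\ge dC+u)\sim-\frac{u^2}{2Vd}\qquad\text{when }\sqrt d\ll u\ll d .
$$
Use this with $u=(1-\varepsilon/2)t_d$. Since $1+(w-1)/n\ge(1-1/n)\max\{1,w/n\}$, Theorem 3 yields
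$$
2D_n\ge\mathbb E(\log w-\log n)_+-\frac2n\ge\frac{\varepsilon t_d}{2}\,e^{-(1-\varepsilon/2)^2\ell/2-o(\ell)}-\frac2n .
$$
Here $t_d=\sqrt{V\ell}\,\eta e^{\ell/2}$ and $1/n=o(\eta)$. Therefore $D_n/\eta\to\infty$. ∎

## F Proofs for Entropy Estimation

### F.1 Proof of Theorem 8

Set
$$
\bar n=400n,\qquad k=\lceil\log_2(200\bar n)\rceil,\qquad b=k/20,\qquad a=\bar n/N .
$$
Choose the universal constant $c$ so that $\theta\ge4000ak+20/\sqrt N$. If $\theta\ge1$, the claim is immediate. Assume $\theta<1$, which ensures $a<b$, $20ak<1$ and $N>400$.

**Matching Moments.** Let $g$ be a polynomial of degree at most $k$. Markov's polynomial inequality states that $\|g'\|_{[0,b]}\le(2k^2/b)\|g\|_{[0,b]}$ in the supremum norm. Hence $|g(a)-g(0)|\le40ak\|g\|_{[0,b]}$.

The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. So there are finitely supported nonnegative measures $\tau_0,\tau_1$ on $[0,b]$, of combined mass at most $40ak$, such that
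$$
g(a)-g(0)=\int g\,d(\tau_0-\tau_1)\qquad\text{whenever }\deg g\le k .
$$
Taking $g=1$ shows that each has mass at most $20ak$. The measures $\nu_0=\delta_0+\tau_0$ and $\nu_1=\delta_a+\tau_1$ have mass at most $2$, and their moments agree up to degree $k$.

**Two Random Laws.** For $s\in\{0,1\}$, build a random finite measure $\mu_s$ by treating each term $v\delta_\lambda$ of $\nu_s$ independently:

- If $\lambda=0$, add the measure $\bar nvP$.
- If $\lambda>0$, draw a $\mathrm{Poisson}(\bar nv/\lambda)$ number of i.i.d. points from $P$, and give each of them mass $\lambda$.

Thus
$$
\mu_0=\bar nP+\mu_0',\qquad\mu_1=aN'P_{N'}+\mu_1',\qquad N'\sim\mathrm{Poisson}(N),
$$
where each remainder has expected mass $\mathbb E|\mu_s'|\le20ak\bar n$. Let $Q_s=\mu_s/|\mu_s|$, defined arbitrarily if $\mu_s=0$. Form $P_N$ and $P_{N'}$ from the same i.i.d. sequence.

By Markov's and Chebyshev's inequalities, each of the events $|\mu_s'|\le2000ak\bar n$ and $|N'-N|\le10\sqrt N$ has probability at least $0.99$. On the latter, $aN'\ge\bar n/2$ and $\mathrm{TV}(P_{N'},P_N)\le10/\sqrt N$. Consequently,
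$$
\mathbb P\big(\mathrm{TV}(Q_0,P)>\theta\big)\le0.01,\qquad\mathbb P\big(\mathrm{TV}(Q_1,P_N)>\theta\big)\le0.02.\tag{8}
$$

**Indistinguishability.** Given $\mu_s$, let $\Pi_s$ be a Poisson process with intensity $\mu_s$. Group the generating points by the number $j\ge1$ of copies they contribute. By the Poisson marking theorem, $\Pi_s$ is unconditionally a superposition of independent Poisson processes, the $j$th of which has each point repeated $j$ times. Their intensities are $\bar n\,c_{s,j}P$, where
$$
c_{s,j}=\int\frac{e^{-\lambda}\lambda^{j-1}}{j!}\,\nu_s(d\lambda).
$$
Expand the exponential and use $j!\ge(j-1)!$. All terms of degree at most $k$ cancel between $s=0$ and $s=1$, so
$$
\sum_{j\ge1}|c_{0,j}-c_{1,j}|\le2\sum_{i>k}\frac{(2b)^i}{i!}\le2\sum_{i>k}(e/10)^i\le2^{1-k}.
$$
Coupling the common parts of the intensities shows that the laws of $\Pi_0$ and $\Pi_1$ are within total variation $\bar n2^{1-k}\le0.01$.

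**Applying the Estimator.** The process $\Pi_0$ contains at least a $\mathrm{Poisson}(400n)$ number of points. It therefore has fewer than $n$ points with probability at most $0.01$. For $\Pi_1$, this probability is at most $0.02$.

Let $\hat F_s$ be the estimator applied to the first $n$ points of $\Pi_s$ in a uniformly random order, and set $\hat F_s=0$ if there are too few. Conditionally on $\mu_s$ and on having enough points, these inputs are i.i.d. from $Q_s$. The hypothesis and (8) give
$$
\mathbb P\big(|\hat F_0-F(P)|>\eta+\omega(\theta)\big)\le\beta+0.02,
$$
$$
\mathbb P\big(|\hat F_1-F(P_N)|>\eta+\omega(\theta)\big)\le\beta+0.04 .
$$
Since $F(P)$ is deterministic, we may replace $\hat F_0$ by $\hat F_1$ in the first bound at a cost of $0.01$. A union bound completes the proof. ∎

### F.2 Proof of Theorem 9

Every input on $[-1,1]^d$ has $I(P)\le dC$, since the channel acts independently on the coordinates. Thus Lemma 2 applies with $\bar C=dC$. Fix $\varepsilon\in(0,1/2)$.

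**Upper Bound.** Let $n=\lceil e^{dC+(1+\varepsilon)t_d}\rceil$. By (1), Lemma 2 and Theorem 7,
$$
\mathbb E|I(P_n)-I(P)|\le D_n(P)+\frac{dC+\log(en)}{\sqrt n}=o(\eta),
$$
uniformly over $\mathcal B_d$.

**Lower Bound.** Let $P=P_*^{\otimes d}$ and $N=\lfloor e^{dC+(1-\varepsilon)t_d}\rfloor$. By the same three results, $(I(P)-I(P_N))/\eta$ has mean tending to infinity and variance tending to zero. Hence
$$
\mathbb P\big(|I(P_N)-I(P)|>21\eta\big)\to1.\tag{9}
$$

Suppose that $n=n^*(d,\eta)\le e^{dC+(1-2\varepsilon)t_d}$ for infinitely many $d$. By Markov's inequality, the corresponding estimator has error above $10\eta$ with probability at most $1/10$, on all of $\mathcal B_d$.

Apply Theorem 8 to $F=I$, with the modulus of Lemma 2. We have $\theta=O(de^{-\varepsilon t_d})$, so $\omega(\theta)=O(d^2e^{-\varepsilon t_d})$. This is $o(\eta)$, because $t_d/\log(d/\eta^2)\to\infty$. For large $d$ in this subsequence, the probability in (9) is therefore at most $3/10$, a contradiction. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
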